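\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\res}{res}

\title{Survival Analysis with Graph-Structured Gaussian Predictors under Heavy Censoring: Minimax Rates and the Limits of Graph-Based Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the accuracy of sparse Cox regression depends on the fraction $\alpha$ of subjects whose failure is observed. Censoring is conditionally independent of failure but may depend on the covariates arbitrarily. The $p$ covariates are Gaussian and well conditioned, their graph has neighborhoods of size at most $\log p$, and the coefficient vector lies in the unit ball and is supported on $k$ neighborhoods, $2\le k\le p^{1/3}$. For large $p$, the minimax $\ell_2$ error from $n$ subjects is, up to constants,
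\[
\min\Big\{1,\ \sqrt{\frac{k\log p}{n\alpha}}+\frac1{\sqrt{n\alpha^3}}+\frac{k\log p}{n\alpha^2}\Big\}.
\]
An exponential-time estimator that knows $k$ and $\alpha$ attains this rate. The graph-regularized partial likelihood estimator does not. For bounded degree, small $\alpha$ and $n\alpha\le p^{0.9}$, its worst-case error is at least of order $\min\{1,\sqrt{k\log p/(n\alpha^5)}\}$, for all deterministic weights and the best tuning parameter on any fixed grid of up to $p^k$ values.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Cox model \cite{cox} is the usual tool for relating survival times to many predictors. In medical registries most subjects often leave observation before they fail, and who stays may depend on the predictors. The covariates of the subjects at risk can then be far more strongly correlated than those of the population.

Motivated by organ transplantation, Xie, He, Keskinocak and Xie \cite{xie} penalize the partial likelihood by a norm built from the predictor graph, following \cite{yuliu,ojv}. They justify the norm under a Gaussian design, and they bound the $\ell_2$ error by $12\lambda/(\kappa\tau_{\min})$. Here $\lambda$ is the tuning parameter, $\tau_{\min}$ is the smallest weight, and $\kappa$ is a restricted eigenvalue of the Fisher information. Their simulations show stable performance at censoring rates up to $50\%$, including cases where censoring is driven by a linear score of the covariates. The effect of censoring on $\kappa$ is left implicit. We ask how small censoring can make the information, and how far a bound of the form $\lambda/\kappa$ can then be improved.

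Suppose, for illustration, that follow-up is available only when a donor measurement and the matching recipient measurement differ by at most about $\alpha$. A fraction of order $\alpha$ is followed, and the difference has variance of order $\alpha^2$ in that group. The information for this contrast is therefore of order $\alpha^3$. We work with well-conditioned Gaussian predictors on a sparse graph, coefficients of bounded norm supported on $k$ neighborhoods, and event probability of order $\alpha$. In this setting, made precise in Sections \ref{sec:prelim} and \ref{sec:theory}, we prove the following.
\begin{enumerate}
\item The smallest eigenvalue of the information is always at least of order $\alpha^3$ (Proposition \ref{prop:info}).
\item The minimax error is the three-term rate in the abstract, with no logarithmic gap (Theorems \ref{thm:upper} and \ref{thm:lower}). It tends to zero exactly when $n\gg k\log p/\alpha^2+1/\alpha^3$.
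\item For bounded degree and $n\alpha\le p^{0.9}$, the graph-regularized estimator with deterministic weights, tuned over a fixed grid, needs $n\gg k\log p/\alpha^5$ (Theorem \ref{thm:reg}).
\end{enumerate}
Thus the loss from a small eigenvalue is real for the regularized estimator, while another estimator avoids much of it, and in some regimes all of it.

\subsection{Related Work}

One line of work gives error bounds for penalized Cox regression under eigenvalue or compatibility conditions \cite{bradic,huang,sun,xie}. In particular, \cite{huang} bounds the empirical compatibility factors by population versions. To our knowledge, the minimax dependence on the event fraction under unrestricted covariate-dependent censoring has not been determined. In truncated statistics it is well known that a Gaussian conditioned on a set of mass $\alpha$ keeps a variance polynomial in $\alpha$ \cite{dgtz}, and Proposition \ref{prop:info} is a version of this fact for risk sets. Sparse linear regression with a truncated response is studied in \cite{drz}.

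A second line of work shows that the lasso can be suboptimal in ill-conditioned linear models, for prediction \cite{zwj,bellec} and for estimation \cite{pathak}. Designs with a few outlying eigenvalues are treated in \cite{kkmr23,kkmr24}. In our problem the population design is well conditioned and may be known. The ill conditioning comes from censoring alone, and $\alpha$ limits its extent. The last two terms of our rate are related to the rate $n^{-1/2}+k\log p/n$ for a single coefficient \cite{ren,caiguo}, and our proof of the third term adapts the mixture construction of those papers.

Two difficulties are specific to the Cox model. For the lower bound, averaging over sparse coefficients creates a frailty, which we cancel exactly through the censoring law. For the upper bound, the risk sets change over time in an unknown way and relative risks are unbounded. We handle this with a nested case--control scheme \cite{thomas,prentice}, together with a geometric lemma showing that $O(\log(1/\alpha))$ bounded test functions account for all poorly observed directions.

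Section \ref{sec:prelim} sets up the model, and Section \ref{sec:method} defines the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} discusses their scope. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cox Model with Covariate-Dependent Censoring}

We observe $n$ independent copies of $(x,y,\delta)$, where $y=\min(T,T^c)$ and $\delta=\one\{T\le T^c\}$. Given $x\in\R^p$, the failure time $T$ has hazard $h_0(t)\exp(\beta_0^\top x)$ and is independent of the censoring time $T^c\in[0,1]$. We write $H_0(t)=\int_0^th_0$ and assume $H_0(1)<\infty$. Put $R(t|x)=\PP(y\ge t\mid x)$ and $\bar R(t)=\PP(y\ge t)$. Then
\begin{equation}\label{eq:sub}
\PP(y\in dt,\ \delta=1\mid x)=R(t|x)\,e^{\beta_0^\top x}h_0(t)\,dt .
\end{equation}
The information matrix used in \cite{xie} can be written as
\[
I(\beta_0)=\E\big[\delta\,(x-\bar x(y))(x-\bar x(y))^\top\big],\qquad
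\bar x(t)=\frac{\E[xR(t|x)e^{\beta_0^\top x}]}{\E[R(t|x)e^{\beta_0^\top x}]} .
\]

\subsection{Predictor Graph and Regularized Partial Likelihood}

Let $G$ be a graph on $\{1,\dots,p\}$. Let $\mathcal N_j$ consist of $j$ and its neighbors, and let $d=\max_j|\mathcal N_j|$. We write $\|\cdot\|$ for the Euclidean norm. For weights $\tau_j>0$, the graph norm is
\[
\|b\|_{G,\tau}=\min\Big\{\sum_j\tau_j\|V^{(j)}\|:\ \sum_jV^{(j)}=b,\ \operatorname{supp}V^{(j)}\subseteq\mathcal N_j\Big\}.
\]
The estimator of \cite{xie} is any minimizer of
\begin{equation}\label{eq:reg}
-\frac1n\ell(b)+\lambda\|b\|_{G,\tau},\qquad
\ell(b)=\sum_i\delta_i\Big\{b^\top x_i-\log\sum_{j:y_j\ge y_i}e^{b^\top x_j}\Big\}.
\end{equation}
Weighted lasso and group lasso penalties are special cases.

\subsection{Model Class}

\begin{assumption}[Predictors]\label{as:x}
The covariates satisfy $x\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. The matrix $\Omega=\Sigma^{-1}$ has $\Omega_{ij}=0$ whenever $i\notin\mathcal N_j$.
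\end{assumption}

For $1\le k\le p$, let $\Theta$ be the set of $b$ with $\|b\|\le1$ whose support is covered by $k$ neighborhoods. It contains every $b=\Omega\theta$ in the unit ball with $\theta$ having at most $k$ nonzero entries. This is the form motivated in \cite[Remark 1]{xie}. For $0<\alpha\le1/2$, let $\mathcal P_\alpha$ be the set of laws of $(x,y,\delta)$ with $\beta_0\in\Theta$ and
\[
\alpha\le\PP(\delta=1)\le2\alpha .
\]
The baseline hazard and the conditional law of $T^c$ are otherwise unrestricted. Define
\[
D=k\Big(d+\log\frac{ep}k\Big),\qquad
\psi(t)=\min\Big\{1,\ \sqrt{\frac t{n\alpha}}+\frac1{\sqrt{n\alpha^3}}+\frac t{n\alpha^2}\Big\}.
\]
Throughout, $c,C,c_0,C_1,C_2,\alpha_0,p_0$ are positive constants that depend only on $K$. The values of $c$ and $C$ may change from line to line.

\section{Matched-Pair Estimation for the Cox Model}\label{sec:method}

The estimator first screens a net of candidates by a minimum-distance test in the manner of \cite{yatracos}. It then matches failures to controls, which gives an almost linear model. Finally it corrects the poorly observed directions with weights chosen from the design alone, an idea used for debiasing in \cite{jm}. Its inputs are $G,k,\alpha,K$. Set
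\[
m=\lfloor n\alpha/100\rfloor,\quad \varepsilon=\sqrt{D/m},\quad L=0.01\log(1/\varepsilon),\quad J=\lceil\log_4(1/\alpha)\rceil,\quad B=\lceil1/\alpha\rceil,
\]
and let $\sigma(t)=1/(1+e^{-t})$. If $\psi(D)\ge c_0$, or if a step below cannot be carried out, the output is $0$. Ties are broken by a fixed rule.

\paragraph{Step 1: screening.}
Fix an $\varepsilon^6$-net $\Theta'\subset\Theta$ with $\log|\Theta'|\le CD\log(1/\varepsilon)$. It exists because $\Theta$ is a union of at most $e^D$ balls of dimension at most $D$. Split the first $mB\le n/2$ subjects into $m$ blocks of size $B$. For a function $F$, let $\bar S(F)$ be the average over blocks of
\[
S(F)=\sum_{i\in\text{block}}\frac{\delta_i}{|\mathcal R_i|}\sum_{j\in\mathcal R_i\setminus\{i\}}F(x_i-x_j),\qquad
\mathcal R_i=\{j\in\text{block}:y_j\ge y_i\}.
\]
With $F_{b,b'}(z)=\sign((b'-b)^\top z)\,\sigma(-b^\top z)$, define
\[
\mathcal C=\Big\{b\in\Theta':\max_{b'\in\Theta'}\bar S(F_{b,b'})\le2\varepsilon^{0.99}\Big\},\qquad
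\mathcal U=\{b-b':b,b'\in\mathcal C\}.
\]
Pick $\tilde b\in\mathcal C$. Choose $u_1,\dots,u_{20}\in\mathcal U$ in turn, each as far as possible from the span of its predecessors.

\paragraph{Step 2: matching.}
From the remaining subjects, exclude those with $|\tilde b^\top x|>L$. Give each subject $j$ an independent exponential clock $W_j$ with rate $e^{\tilde b^\top x_j}$. Go through the observed failures in time order. When a subject $i$ that is still present fails, let $j$ be the subject with the smallest clock among those still present with $y_j\ge y_i$; possibly $j=i$. Record $(i,j)$ and remove both subjects. Stop after $m$ such rounds.

Call round $l\le m$ \emph{kept} if it takes place, $i\ne j$, and $|u_a^\top(x_i-x_j)|\le\varepsilon^{0.9}$ for all $a\le20$. For a kept round put $s_l=\sign(j-i)$ and $z_l=s_l(x_i-x_j)$. Otherwise put $s_l=0$ and $z_l=0$. The vector $z_l$ depends only on the unordered pair, and $s_l$ records which member failed. Let $Z$ be the matrix with rows $z_l^\top$, and put $\res(b)=2s-Z(b-\tilde b)$.

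\paragraph{Step 3: correction.}
For $g=(g_1,\dots,g_J)$ with $g_j\in\{-1,0,1\}^m$, define the seminorm
\[
\Gamma_g(w)=\frac1m\sum_{j\le J}2^{-j}|g_j^\top w|.
\]
Write $\varepsilon_u^2=\varepsilon^2+\|Zu\|^2/m$. Choose the first $g$ for which
\begin{equation}\label{eq:cert}
\|u\|\le C_1\Big\{\varepsilon_u+\frac{\varepsilon_u^2+\Gamma_g(Zu)}\alpha\Big\}\qquad\text{for all }u\in\mathcal U .
\end{equation}
This choice does not use $s$. Let $\check b$ minimize $\|\res(b)\|$ over $\mathcal C$, and output
\[
\hat\beta\in\arg\min\big\{\Gamma_g(\res(b)):\ b\in\mathcal C,\ \|Z(b-\check b)\|^2\le C_2D\big\}.
\]

\section{Theoretical Guarantees}\label{sec:theory}

We begin with the effect of censoring on the information.

\begin{proposition}[Information under Censoring]\label{prop:info}
Under Assumption \ref{as:x}, every law in $\mathcal P_\alpha$ satisfies $\lambda_{\min}(I(\beta_0))\ge c\alpha^3$. Some law in $\mathcal P_\alpha$ satisfies $I(\beta_0)_{11}\le C\alpha^3$.
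\end{proposition}

The next result holds for every graph. It requires no condition on the information matrix and no lower bound on the conditional probability of follow-up.

\begin{theorem}[Finite Sample Upper Bound]\label{thm:upper}
Under Assumption \ref{as:x}, for suitable $c_0,C_1,C_2$, the estimator of Section \ref{sec:method} satisfies
\[
\inf_{P\in\mathcal P_\alpha}P\big(\|\hat\beta-\beta_0\|\le C\psi(D)\big)\ge0.9 .
\]
\end{theorem}

The lower bounds concern sparse graphs, such as rings and unions of small cliques.

\begin{assumption}[Sparsity]\label{as:s}
We have $2\le k\le p^{1/3}$, $d\le\log p$ and $p\ge p_0$.
\end{assumption}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Under Assumptions \ref{as:x} and \ref{as:s}, every estimator $\hat b$, even one that knows $\Sigma$, satisfies
\[
\sup_{P\in\mathcal P_\alpha}P\big(\|\hat b-\beta_0\|\ge c\,\psi(k\log p)\big)\ge1/4 .
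\]
This remains true when $\beta_0$ is restricted to vectors $\Omega\theta$ with $\theta$ having at most $k$ nonzero entries.
\end{theorem}

Assumption \ref{as:s} gives $D\le3k\log p$. Hence $\psi(k\log p)$ is the minimax error at confidence level $0.9$, for every admissible $G$ and $\Sigma$ and for all $n$ and $\alpha$. The first term of $\psi$ is the usual sparse rate with $n\alpha$ events. The second is the cost of one direction with information $\alpha^3$. The third comes from the difficulty of learning that direction from the censored data. In particular, having many more events than $k\log p$ does not suffice for consistency. On the other hand, if $\alpha^{-2}\le k\log p\le n\alpha^3$, the first term dominates and the small eigenvalue does not affect the rate.

\begin{theorem}[Lower Bound for Graph-Based Regularization]\label{thm:reg}
Suppose that Assumptions \ref{as:x} and \ref{as:s} hold, $\alpha\le\alpha_0$ and $n\alpha\le p^{0.9}$. Fix any weights $\tau_j>0$ and any set $\Lambda\subset(0,\infty)$ with $|\Lambda|\le p^k$. There is a law in $\mathcal P_\alpha$ under which, with probability at least $0.85$, every minimizer $\hat b_\lambda$ of \eqref{eq:reg} satisfies
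\[
\|\hat b_\lambda-\beta_0\|\ge\frac cd\min\Big\{1,\sqrt{\frac{k\log p}{n\alpha^5}}\Big\}\qquad\text{simultaneously for all }\lambda\in\Lambda .
\]
\end{theorem}

The bound therefore applies to cross-validation over $\Lambda$ and to an oracle choice from $\Lambda$. The exponent is the one suggested by a bound of the form $\lambda/\kappa$, since a noise level $\sqrt{\alpha\log p/n}$ divided by $\alpha^3$ equals $\sqrt{\log p/(n\alpha^5)}$. For a concrete comparison, take bounded $d$, $k\le p^{1/4}$, $k\log p\asymp\alpha^{-2}$ and $n\asymp\alpha^{-7}$. The minimax error is then of order $\alpha^2$, while the worst-case error of \eqref{eq:reg} stays bounded away from zero.

\begin{remark}
The theory in \cite{xie} assumes bounded covariates and a support that contains the neighbors of each of its elements. When $G$ is a disjoint union of cliques, our example can be given both properties. One conditions $x$ on a large ball and adds very small entries to $\beta_0$ on the cliques that it meets. For fixed $n$ this changes the law of the sample by an arbitrarily small amount in total variation. The conclusion of Theorem \ref{thm:reg} then persists with slightly smaller constants.
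\end{remark}

\section{Conclusion and Discussions}\label{sec:conclusion}

For well-conditioned Gaussian predictors on a sparse graph, we have found the minimax error of Cox regression as a function of the event fraction. We have also shown that, in high dimensions, graph-based regularization with deterministic weights can miss this error by a power of that fraction. The gap appears under heavy censoring, so it is compatible with the experiments of \cite{xie} at moderate censoring rates.

Several questions remain. Our estimator identifies the rate but is not practical, since it searches exponentially large sets and has large constants. The results of \cite{kkmr24} suggest that polynomial-time methods may need more data. We do not prove an upper bound for \eqref{eq:reg} that matches Theorem \ref{thm:reg}, and that theorem does not cover weights computed from the data. Finally, our minimax bounds are shown to match only under Assumption \ref{as:s}.

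\appendix
\section{Proofs}

We use standard concentration inequalities \cite{vershynin}, the lemmas of Le Cam and Fano \cite{tsybakov}, and the following three facts.
\begin{itemize}
\item[(F1)] Let $\eta\in\R^m$ have independent centered entries bounded by $4$. For any family of at most $e^{2D}$ subspaces $V$ of dimension at most $2D$, the orthogonal projections satisfy $\E\max_V\|P_V\eta\|^2\le CD$. This follows from Hoeffding's inequality on a $1/2$-net of each unit sphere.
\item[(F2)] (Gebelein \cite{gebelein}.) If $(\zeta,\zeta')$ is a standard Gaussian pair with correlation $\varrho$ and $\E f(\zeta)=0$, then $|\E f(\zeta)f(\zeta')|\le|\varrho|\,\E f(\zeta)^2$.
\item[(F3)] (Gordon \cite{gordon}.) Let $\|\cdot\|_\star\le b\|\cdot\|$ be a norm on $\R^N$. If $A\in\R^{N\times q}$ and $\eta\in\R^N$ have independent standard normal entries, then $\E\min_{\|w\|=1}\|Aw\|_\star\ge\E\|\eta\|_\star-b\sqrt q$.
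\end{itemize}

Set $h_0=1$ after time $1$, which does not change the observations. Given $x$, the variable $\log H_0(T)$ has density $w\mapsto f_0(w+\beta_0^\top x)$, where $f_0(t)=\exp(t-e^t)\le e^{-|t|}$. This variable determines $T$ almost surely. Let $\phi$ be the density of $x$, and for $\|b\|\le1$ put
\[
\phi_b(x)=\phi(x)\exp(|\beta_0^\top x|+|b^\top x|).
\]
Completing squares shows that $\phi_b$ is at most $e^{2K}$ times a sum of four translates of $\phi$. Consequently,
\begin{equation}\label{eq:marg}
\text{the marginal of $\phi_b$ on any subspace of dimension $j\ge1$ is bounded by $C^j$.}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:info}]
The joint density of $(x,\log H_0(T))$ is at most $\phi_0(x)e^{-|w|}$. By \eqref{eq:marg}, every unit vector $v$ satisfies $\PP(\delta=1,\ |v^\top(x-\bar x(T))|\le t)\le Ct$. Taking $t=\alpha/(2C)$ gives $v^\top I(\beta_0)v\ge t^2\alpha/2$.

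For the second claim take $\beta_0=0$, $h_0=1$ and $T^c=\one\{|x^{(1)}|\le a\}$, where $x^{(1)}$ is the first coordinate. Choose $a$ so that $(1-e^{-1})\PP(|x^{(1)}|\le a)=\alpha$. Then $a\le C\alpha$ and $I(0)_{11}\le\alpha a^2$.
\end{proof}

\subsection{The Upper Bound}

The first lemma is the geometric step.

\begin{lemma}\label{lem:geom}
Let $\mu$ be a measure on $\R^p$ with mass in $[1/2,1]$ and finite first moment. Suppose that its marginal on every subspace of dimension $j\ge1$ has a density bounded by $C^j/\alpha$. Then there are functions $\gamma_1,\dots,\gamma_J:\R^p\to\{-1,0,1\}$ such that, for all $u\in\R^p$,
\[
\|u\|\le C\int|u^\top z|\,d\mu+\frac C\alpha\sum_{j\le J}2^{-j}\Big|\int\gamma_j(z)\,u^\top z\,d\mu\Big| .
\]
\end{lemma}

\begin{proof}
Put $N(v)=\int|v^\top z|\,d\mu$. Let $v_j$ minimize $N$ over the unit vectors orthogonal to $v_1,\dots,v_{j-1}$, and put $\nu_j=N(v_j)$. Then $\nu_1\le\nu_2\le\cdots$. By Markov's inequality, the set $\{\sum_{i\le j}|v_i^\top z|\le4j\nu_j\}$ has mass at least $1/4$. Its projection on the span of $v_1,\dots,v_j$ has volume $(8j\nu_j)^j/j!\le(8e\nu_j)^j$. Hence $\nu_j\ge c\alpha^{1/j}$. In particular $\nu_1\ge c\alpha$, $\nu_2\ge c\sqrt\alpha$ and $\nu_{J+1}\ge c$.

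Take $\gamma_j(z)=\sign(v_j^\top z)$. Hyperplanes are $\mu$-null, so $N$ is differentiable at $v_j$ with gradient $n_j=\int\gamma_j(z)z\,d\mu$. By minimality, $n_j$ lies in the span of $v_1,\dots,v_j$. Also $n_j^\top v_j=\nu_j$ and $|n_j^\top v_i|\le\nu_i$. Therefore the sums $A_j=\sum_{i\le j}\nu_i|v_i^\top u|$ satisfy $A_j\le2A_{j-1}+|n_j^\top u|$. It follows that $A_1\le|n_1^\top u|$ and
\[
A_J\le2^J\sum_{j\le J}2^{-j}|n_j^\top u|\le\frac2{\sqrt\alpha}\sum_{j\le J}2^{-j}|n_j^\top u|.
\]
The component $u_\perp$ of $u$ orthogonal to $v_1,\dots,v_J$ satisfies $\nu_{J+1}\|u_\perp\|\le N(u_\perp)\le N(u)+A_J$. Thus
\[
\|u\|\le\frac{A_1}{\nu_1}+\frac{A_J}{\nu_2}+\frac{N(u)+A_J}{\nu_{J+1}},
\]
which gives the claim. If $p\le J$, stop at $v_p$, note that $u_\perp=0$, and set the remaining $\gamma_j$ to zero.
\end{proof}

Theorem \ref{thm:upper} is trivial when $\psi(D)\ge c_0$. We therefore assume $\psi(D)<c_0$, where $c_0$ is chosen last. Then $\varepsilon$ is as small as we wish, and
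\[
\varepsilon^2\le\alpha,\qquad m\ge\varepsilon^{-2},\qquad n\le Cm/\alpha\le Cm\varepsilon^{-2}.
\]
The notation $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in all parameters except $K$. Let $b^*\in\Theta'$ satisfy $\|b^*-\beta_0\|\le\varepsilon^6$.

Define a finite measure $Q$ on $\R^p$ by $Q(F)=\E S(F)$. Conditioning on two subjects of a block gives
\begin{equation}\label{eq:Q}
Q(F)=\E\big[\delta_1\one\{y_2\ge y_1\}\,w(y_1)F(x_1-x_2)\big],\qquad
w(t)=\E\frac{B(B-1)}{2+\mathrm{Bin}(B-2,\bar R(t))}.
\end{equation}
Using Jensen's inequality for the lower bound, we have
\begin{equation}\label{eq:w}
\frac1{4\alpha(\alpha+\bar R(t))}\le w(t)\le\frac2{\alpha^2}\le2\varepsilon^{-4}.
\end{equation}
In particular, $Q$ is at most $2\varepsilon^{-4}$ times the law $N(0,2\Sigma)$.

\begin{lemma}\label{lem:screen}
With probability $1-o(1)$, we have $b^*\in\mathcal C$ and $Q(|u^\top z|>\varepsilon^{0.9})\le C\varepsilon^{0.08}$ for all $u\in\mathcal U$.
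\end{lemma}

\begin{proof}
By \eqref{eq:sub},
\[
Q(F)=\int w(t)\,\E\big[F(x_1-x_2)e^{\beta_0^\top x_1}R(t|x_1)R(t|x_2)\big]h_0(t)\,dt .
\]
The function $e^{\beta_0^\top x_1}\sigma(-\beta_0^\top(x_1-x_2))$ is symmetric in $(x_1,x_2)$. Hence $\int f(z)\sigma(-\beta_0^\top z)\,dQ=0$ for every bounded odd $f$, and
\[
Q(F_{b,b'})=\int\sign((b'-b)^\top z)\{\sigma(\beta_0^\top z)-\sigma(b^\top z)\}\,dQ .
\]
Put $\Delta(b)=\int|\sigma(\beta_0^\top z)-\sigma(b^\top z)|\,dQ$. Then $Q(F_{b,b'})\le\Delta(b)$ and $Q(F_{b,b^*})\ge\Delta(b)-2\Delta(b^*)$. The Gaussian bound on $Q$ gives $\Delta(b^*)\le C\varepsilon^2$.

The variable $|S(F_{b,b'})|$ is at most the number of events in the block. That number has a bounded exponential moment because $2\alpha B\le4$. By Bernstein's inequality,
\[
\PP\Big(\max_{b,b'\in\Theta'}|\bar S(F_{b,b'})-Q(F_{b,b'})|>\varepsilon^{0.99}\Big)\le2|\Theta'|^2\exp(-cD\varepsilon^{-0.02})=o(1).
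\]
Outside this event, $b^*\in\mathcal C$ and $\Delta(b)\le4\varepsilon^{0.99}$ for all $b\in\mathcal C$.

Next, $Q(|\beta_0^\top z|>L)\le4\varepsilon^{-4}e^{-L^2/(4K)}\le\varepsilon$. If $|\beta_0^\top z|\le L$ and $|(b-\beta_0)^\top z|>\varepsilon^{0.9}/2$, the integrand of $\Delta(b)$ is at least $ce^{-L}\varepsilon^{0.9}=c\varepsilon^{0.91}$. So $Q(|(b-\beta_0)^\top z|>\varepsilon^{0.9}/2)\le C\varepsilon^{0.08}$ for $b\in\mathcal C$. The triangle inequality finishes the proof.
\end{proof}

For the rest of this subsection we condition on the subjects of Step 1 and assume the conclusion of Lemma \ref{lem:screen}. We study Step 2 under two different conditionings, one for the labels $s_l$ and one for the design.

\begin{lemma}\label{lem:label}
Let $\mathcal D$ be generated by the covariates, the censoring times, and the times and unordered pairs of all rounds. Given $\mathcal D$, the $s_l$ are independent, and $\E[s_l\mid\mathcal D]=\tanh((\beta_0-\tilde b)^\top z_l/2)$.
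\end{lemma}

\begin{proof}
The sets from which controls are drawn decrease from round to round. Given the data, the earlier rounds and the clocks of the earlier controls, the clocks in the current set are therefore conditioned only to exceed a common value. By lack of memory, the control is drawn from the current set $\mathcal R$ with probabilities proportional to $e^{\tilde b^\top x_j}$.

Now condition on the covariates and censoring times. The rounds form a jump process whose state is the set of subjects still present. At time $t$, the set $\mathcal R$ consists of those present with $T^c\ge t$. The ordered pair $(i,j)\in\mathcal R^2$ is recorded with intensity
\[
h_0(t)\,e^{\beta_0^\top x_i}\,e^{\tilde b^\top x_j}\Big/\sum_{j'\in\mathcal R}e^{\tilde b^\top x_{j'}} .
\]
The next state depends only on $\{i,j\}$. Reversing one recorded pair thus changes only its own factor in the likelihood of the path. So the orientations are independent given $\mathcal D$, and the odds of $(i,j)$ against $(j,i)$ are $\exp\{(\beta_0-\tilde b)^\top(x_i-x_j)\}$.
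\end{proof}

Let $\omega$ collect the variables $(y_i,\delta_i,W_i)$ and the exclusion indicators of the subjects of Step 2. Define
\[
\mu(A)=\frac1m\sum_{l\le m}\PP(\text{round $l$ is kept and }s_lz_l\in A\mid\omega).
\]

\begin{lemma}\label{lem:design}
Given $\omega$, the vectors $s_lz_l$ are independent. With probability at least $0.99-o(1)$, the measure $\mu$ satisfies the hypotheses of Lemma \ref{lem:geom}.
\end{lemma}

\begin{proof}
The recorded ordered pairs are disjoint and are determined by $\omega$, and the $x_i$ are independent given $\omega$. This proves the first claim. The moments of $\mu$ are almost surely finite because their expectations are finite.

\emph{Mass.} The probability of exclusion is at most $2e^{-L^2/(2K)}\le\alpha/2$. So the number of non-excluded subjects with $\delta=1$ has mean at least $25m$, and it is at least $10m$ with probability $1-o(1)$. Work on this event. At most $2m$ subjects are ever removed, so all $m$ rounds take place.

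Let $N_i$ count the non-excluded subjects with $y_j\ge y_i$. If $i$ starts a round, all earlier failures have been removed, so $N_i\ge8m$. The current set then has at least $N_i-2m$ members, and each is chosen with conditional probability at most $Ce^{2L}/(m+N_i)$. In particular, the expected number of rounds with $j=i$ is at most $Ce^{2L}=o(m)$.

Given two subjects $i\ne j$, the count $N_i$ is at least a binomial variable with at least $n/2-2$ trials and success probability at least $\bar R(y_i)-\alpha/2$. Since $\E(1+\mathrm{Bin}(N,q))^{-1}\le((N+1)q)^{-1}$ and $m\ge cn\alpha$, the conditional mean of $(m+N_i)^{-1}$ is at most $C/\{n(\alpha+\bar R(y_i))\}$. Sum over $(i,j)$ and use \eqref{eq:Q}, \eqref{eq:w} and Lemma \ref{lem:screen}. The expected number of rounds that violate the constraint for $u_a$ is at most
\[
Ce^{2L}\,n\alpha\,Q(|u_a^\top z|>\varepsilon^{0.9})\le Cm\varepsilon^{0.06}.
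\]
Thus $\E[1-\mu(\R^p)]=o(1)$, and $\mu(\R^p)\ge1/2$ with probability $1-o(1)$.

\emph{Densities.} On the event that a subject is not excluded and has $\delta=1$, the joint subdensity of $(x,w,w')=(x,\log H_0(y),\log W)$ is at most
\[
\phi(x)f_0(w+\beta_0^\top x)f_0(w'+\tilde b^\top x)\le e^{-|w|-|w'|}\phi_{\tilde b}(x).
\]
Let $q(w,w')$ be the corresponding marginal subdensity. For such a subject, the density of $x_i$ given $\omega$ is at most $\Xi_i\phi_{\tilde b}$, where $\Xi_i=e^{-|w_i|-|w_i'|}/q(w_i,w_i')$. Put $\Xi_i=0$ for the other subjects. Then $\E\Xi_i\le4$, so $\sum_i\Xi_i\le400n$ with probability at least $0.99$.

Subtracting the conditionally independent covariate of the control does not increase the supremum of a marginal density. Neither does restricting to kept rounds. By \eqref{eq:marg}, every $j$-dimensional marginal of $\mu$ has density at most $400nC^j/m$, and $n/m\le C/\alpha$.
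\end{proof}

\begin{lemma}\label{lem:cert}
Put $\rho=2\E[s\mid\mathcal D]-Z(b^*-\tilde b)$. If $C_1$ is large enough, then with probability at least $0.98-o(1)$ we have $\|\rho\|^2\le m\varepsilon^4$ and some $g$ satisfies \eqref{eq:cert}.
\end{lemma}

\begin{proof}
\emph{Decomposition.} Let $d_a$ be the distance from $u_a$ to the span of its predecessors, so that $d_1\ge\dots\ge d_{20}$. The component of any $u\in\mathcal U$ along the $a$th Gram--Schmidt direction is at most $d_a$ in absolute value. Back substitution therefore gives
\[
u=\sum_at_au_a+u',\qquad \sum_a|t_a|\le2^{20},\qquad \|u'\|\le d_{20}.
\]
If $d_{20}>0$, the projection of $\mu$ on the span of the $u_a$ is carried by a set of volume $(2\varepsilon^{0.9})^{20}/\prod_ad_a$. Lemma \ref{lem:design} then yields $d_{20}\le C\varepsilon^{0.9}\alpha^{-1/20}\le C\varepsilon^{0.8}$. This bound holds surely, because $d_{20}$ is fixed by Step 1.

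\emph{Large values.} Suppose $|u^\top z_l|>\varepsilon^{0.7}$. Then round $l$ is kept, so $|u'^\top z_l|\ge|u^\top z_l|/2$. One member $j$ of the pair thus has $|u'^\top x_j|\ge|u^\top z_l|/4$. Hence
\[
\sum_l(u^\top z_l)^2\one\{|u^\top z_l|>\varepsilon^{0.7}\}\le16\Phi_u,\qquad
\Phi_u=\sum_j(u'^\top x_j)^2\one\{|u'^\top x_j|>\varepsilon^{0.7}/4\},
\]
where $j$ runs over all subjects not used in Step 1. The variables $u'^\top x_j$ are independent centered Gaussians with variance at most $C\varepsilon^{1.6}$. For $\theta=c\varepsilon^{-1.6}$ this gives
\[
\E e^{\theta\Phi_u}\le\big(1+Ce^{-c\varepsilon^{-0.2}}\big)^n\le e^{m\varepsilon^3}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:Phi}
\E\Phi_u\le Cm\varepsilon^{4.6},\qquad
\E\max_{u\in\mathcal U}\Phi_u\le\theta^{-1}(\log|\mathcal U|+m\varepsilon^3)=o(m\varepsilon^2).
\end{equation}

\emph{Linearization.} The map $t\mapsto2\tanh(t/2)$ is $1$-Lipschitz and differs from $t$ by at most $\min(|t|,|t|^3)$. By Lemma \ref{lem:label},
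\[
\|\rho\|^2\le2\|Z(\beta_0-b^*)\|^2+2m\varepsilon^{4.2}+32\Phi_{b^*-\tilde b}.
\]
The first term has mean at most $Cn\varepsilon^{12}$. So $\E\|\rho\|^2=o(m\varepsilon^4)$, and the first claim holds with probability $1-o(1)$.

\emph{Second moments.} Independent variables $Y_l\in[0,M]$ satisfy $\sum\E Y_l\le2\sum Y_l+2Mt$ with probability at least $1-e^{-t}$, because $\E e^{-Y_l/M}\le e^{-\E Y_l/(2M)}$. Apply this given $\omega$, with $Y_l=\min\{(u^\top z_l)^2,\varepsilon^{1.4}\}$ and $t=\log(|\mathcal U|/\varepsilon)$. Here $Mt=o(m\varepsilon^2)$. The part removed by truncation has conditional mean at most $16\E[\max_u\Phi_u\mid\omega]$, which is controlled by \eqref{eq:Phi} and Markov's inequality. So, with probability $1-o(1)$,
\begin{equation}\label{eq:second}
\int(u^\top z)^2d\mu\le2\varepsilon_u^2\qquad\text{for all }u\in\mathcal U .
\end{equation}

\emph{Test vectors.} Fix an $\omega$ for which Lemma \ref{lem:geom} applies, and take its functions $\gamma_j$. Define $g_j\in\{-1,0,1\}^m$ by $(g_j)_l=s_l\gamma_j(s_lz_l)$. Put $f_l=\gamma_j(s_lz_l)\,u^\top(s_lz_l)$, suppressing $j$ and $u$. Writing $\E_\omega$ for expectation given $\omega$, we have
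\[
\sum_lf_l=g_j^\top Zu,\qquad \E_\omega\sum_lf_l=m\int\gamma_j(z)u^\top z\,d\mu .
\]
Let
\[
\Psi_j=\max_{u\in\mathcal U}\Big\{\Big|\sum_l(f_l-\E_\omega f_l)\Big|-\sum_lf_l^2-\E_\omega\sum_lf_l^2\Big\}.
\]
This is nonnegative because $0\in\mathcal U$. We symmetrize as in \cite{lrs}, using a conditionally independent copy and Rademacher signs $\eta_l$:
\[
\E_\omega\Psi_j\le2\E_\omega\max_u\Big\{\Big|\sum_l\eta_lf_l\Big|-\sum_lf_l^2\Big\}\le\frac12\E_\omega\max_V\|P_V\eta\|^2\le CD .
\]
Here $(f_l)_l$ is linear in $u$, so it ranges over at most $e^{2D}$ subspaces $V$ of dimension at most $2D$, and (F1) applies. With conditional probability at least $0.99$, we get $\sum_j2^{-j}\Psi_j\le CD=Cm\varepsilon^2$. Together with \eqref{eq:second}, this gives, for all $u\in\mathcal U$,
\[
\int|u^\top z|\,d\mu\le2\varepsilon_u,\qquad
\sum_j2^{-j}\Big|\int\gamma_j(z)u^\top z\,d\mu\Big|\le\Gamma_g(Zu)+C\varepsilon_u^2 .
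\]
Lemma \ref{lem:geom} now yields \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\res(b^*)=\eta+\rho$ with $\eta=2s-2\E[s\mid\mathcal D]$. The matrix $Z$ and the $g$ selected in Step 3 are $\mathcal D$-measurable. By Lemma \ref{lem:label}, $\E[\Gamma_g(\eta)\mid\mathcal D]\le2/\sqrt m$ whenever $g$ exists. Apply (F1) to the subspaces that cover $Z\mathcal U$. By Markov's inequality, outside an event of probability $0.02$,
\[
\Gamma_g(\eta)\le C/\sqrt m,\qquad \max_V\|P_V\eta\|^2\le CD .
\]
These bounds and the conclusions of Lemmas \ref{lem:screen} and \ref{lem:cert} hold together with probability at least $0.96-o(1)\ge0.9$.

On this event, $\|\res(\check b)\|\le\|\res(b^*)\|$ implies
\[
\|Z(\check b-b^*)\|\le2\max_V\|P_V\eta\|+2\|\rho\|\le\sqrt{C_2D}
\]
for large $C_2$. Thus $b^*$ is feasible in the final minimization. For $u=\hat\beta-b^*\in\mathcal U$ we obtain $\varepsilon_u\le C\varepsilon$ and
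\[
\Gamma_g(Zu)\le2\Gamma_g(\eta+\rho)\le C/\sqrt m+2\varepsilon^2 .
\]
By \eqref{eq:cert}, $\|\hat\beta-\beta_0\|\le C\{\varepsilon+(\varepsilon^2+m^{-1/2})/\alpha\}\le C\psi(D)$.
\end{proof}

\subsection{The Lower Bounds}

Both proofs use the following censoring scheme. Take a constant $h_0$, and put $h(x)=h_0e^{\beta_0^\top x}$. Take a function $\pi(x)\in[0,1]$ that vanishes unless $h(x)\le2$. With probability $1-\pi(x)$, set $T^c=0$. Otherwise let $T^c$ be the minimum of $1$ and an exponential variable with rate $3-h(x)$. Given $x$, the outcome has the following law:
\begin{equation}\label{eq:scheme}
\begin{array}{c|c|c|c}
y=0&y\in dt,\ \delta=1&y\in dt,\ \delta=0&y=1\\ \hline
1-\pi&\pi h\,e^{-3t}dt&\pi(3-h)\,e^{-3t}dt&\pi e^{-3}
\end{array}
\end{equation}
The event probability is $q_0\E[\pi h]$, where $q_0=(1-e^{-3})/3$.

Let $\xi$ be a centered Gaussian score with variance in $[1/K,K]$, and let $\alpha\le\alpha_0$. Define its \emph{window} $\pi_\xi=\frac12\one\{|\xi|\le a\}$ by choosing $a$ so that $q_0\E\pi_\xi=3\alpha/2$. Then $c\alpha\le a\le C\alpha$.

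\begin{proof}[Proof of Theorem \ref{thm:lower}]
The graph has an independent set of size $N+1\ge p/d$, which we label $0,\dots,N$. Since $\Omega x\sim N(0,\Omega)$, the variables $\xi_j=(\Omega x)_j/\sqrt{\Omega_{jj}}$, $0\le j\le N$, are independent standard normals. For $\theta\in\R^{N+1}$ put $\beta(\theta)=\sum_j\theta_j\Omega_{\cdot j}/\sqrt{\Omega_{jj}}$. Then
\[
\beta(\theta)^\top x=\theta^\top\xi,\qquad K^{-1/2}\|\theta\|\le\|\beta(\theta)\|\le K^{1/2}\|\theta\|.
\]
So $\beta(\theta)\in\Theta$ when $\theta$ is $k$-sparse and $\|\theta\|\le K^{-1/2}$. It suffices to prove the bound separately for each term of $\psi$, truncated at $1$.

\emph{First term.} Take $h_0=1$, and let $T^c\sim\mathrm{Bernoulli}(2\alpha)$ be independent of $x$. For $\|\theta\|\le c$ we have $\PP(T\le1)\ge1/2$, so the event probability lies in $[\alpha,2\alpha]$. The Kullback--Leibler divergence between exponential laws with rates $e^t$ and $e^{t'}$ is $e^{t'-t}-1-(t'-t)$. By data processing, the divergence for one observation is at most
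\[
2\alpha\big(e^{\|\theta-\theta'\|^2/2}-1\big)\le2\alpha\|\theta-\theta'\|^2 .
\]
There are at least $p^{ck}$ unit vectors that are $k$-sparse and pairwise at distance at least $1/2$ \cite[Lemma 4.10]{massart}. Scale them by $c\min\{1,\sqrt{k\log p/(n\alpha)}\}$ and apply Fano's lemma.

If $\alpha>\alpha_0$, the first term dominates $\psi$ up to a constant. We assume $\alpha\le\alpha_0$ from now on.

\emph{Second term.} Use \eqref{eq:scheme} with $h_0=1$ and $\pi=\pi_{\xi_0}$, and compare the linear predictors $0$ and $r\xi_0$. Both laws are in $\mathcal P_\alpha$ for $r\le K^{-1/2}$. They differ only in the conditional law of $\delta$ given $x$ and $0<y<1$, which is Bernoulli with parameter $1/3$ or $e^{r\xi_0}/3$. The divergence for $n$ observations is therefore at most $Cn\alpha r^2a^2$. Take $r=c\min\{1,(n\alpha^3)^{-1/2}\}$ and apply Le Cam's lemma.

\emph{Third term.} Put
\[
k'=k-1,\qquad t^2=c\min\Big\{\alpha,\frac{k\log p}{n\alpha}\Big\},\qquad r=t^2/a .
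\]
For $S\subset\{1,\dots,N\}$ of size $k'$, let $\zeta_S=\sum_{j\in S}\xi_j/\sqrt{k'}$. Let $\mathcal A_S$ be the event $|t\zeta_S|\le1/2$. Its probability $p_t$ is at least $1-4t^2$. Define
\[
A_0=\E[\cosh(t\zeta_S)\mid\mathcal A_S]=1+O(t^2),\qquad A_1=\E[\sinh|t\zeta_S|\mid\mathcal A_S]\ge ct .
\]
Let $P_S$ be the law \eqref{eq:scheme} with $h_0=1$, hazard $h_S=\exp(r\xi_0+t\zeta_S)$, and
\[
\pi_S=\pi_{\xi_0}\,\frac{\one_{\mathcal A_S}}{p_t}\Big\{1+\frac{A_0}{A_1}\big(e^{-r\xi_0}-1\big)\sign(\zeta_S)\Big\}.
\]
On the window we have $|r\xi_0|\le t^2$, so the expression in braces is $1+O(t)$. Thus $\pi_S\in[0,1]$, and $h_S\le2$ wherever $\pi_S>0$. By the symmetry of $\zeta_S$,
\begin{equation}\label{eq:cancel}
\E[\pi_S\mid\xi_0]=\pi_{\xi_0},\qquad \E[\pi_Sh_S\mid\xi_0]=A_0\,\pi_{\xi_0}.
\end{equation}
Let $P_0$ be the law \eqref{eq:scheme} with $\beta_0=0$, $h_0=A_0$ and $\pi=\pi_{\xi_0}$. All these laws have event probability $3\alpha A_0/2$. They belong to $\mathcal P_\alpha$ when the constant in $t^2$ is small.

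Under $P_0$, the variables $\xi_1,\dots,\xi_N$ are independent of $Y=(\xi_0,y,\delta)$. The ratio $L_S=dP_S/dP_0$ is a fixed function of $(Y,\zeta_S)$. Inspecting the four entries of \eqref{eq:scheme} and using \eqref{eq:cancel} gives
\[
\E_0[L_S\mid Y]=1,\qquad |L_S-1|\le Ct(1+|\zeta_S|)\one\{|\xi_0|\le a\}.
\]
(On the window and outside $\mathcal A_S$, we have $|L_S-1|=1\le2t|\zeta_S|$.) Applying (F2) conditionally on $Y$, we get
\[
\E_0L_SL_{S'}\le1+C\alpha t^2|S\cap S'|/k' .
\]
Let $\bar P$ be the average of $P_S^{\otimes n}$ over $S$, and let $S,S'$ be independent and uniform. The moment generating function of $|S\cap S'|$ is at most that of $\mathrm{Bin}(k',k'/N)$ \cite[Theorem 4]{hoeffding}. If the constant in $t^2$ is small, then $\exp(Cn\alpha t^2/k')\le p^{1/6}$, and
\[
1+\chi^2(\bar P,P_0^{\otimes n})\le\E\exp\Big(\frac{Cn\alpha t^2|S\cap S'|}{k'}\Big)\le\exp\Big(\frac{k^2p^{1/6}}N\Big)\le2
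\]
by Assumption \ref{as:s}. The total variation distance is thus at most $1/2$. Under $P_0$ the coefficient vector is zero. Under every $P_S$ its norm is at least $r/\sqrt K\ge c\min\{1,k\log p/(n\alpha^2)\}$. Le Cam's lemma completes the proof.
\end{proof}

For Theorem \ref{thm:reg} we need a property of the graph norm. Put $t_j=\min_{l\in\mathcal N_j}\tau_l$, so that $\|b\|_{G,\tau}\le\sum_jt_j|b_j|$. Let $\mathcal B_j$ be the set of vertices within distance $2$ of $j$. It has at most $d^2$ elements.

\begin{lemma}\label{lem:norm}
Suppose that the sets $\mathcal B_j$, $j\in S$, are disjoint. Let $t_S$ have entries $t_j$ on $S$ and $0$ elsewhere, and put $v=t_S/\|t_S\|$. Then, for all $b'\in\R^p$ and $\theta\ge0$,
\[
\|b'+\theta v\|_{G,\tau}-\|b'\|_{G,\tau}\ge\|t_S\|\,(\theta-2d\|b'\|).
\]
\end{lemma}

\begin{proof}
Take an optimal decomposition $(V^{(l)})$ of $b=b'+\theta v$. We may assume $\sum_l|V_i^{(l)}|=|b_i|$ for each $i$, since cancellations can be removed without increasing any entry in absolute value.

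For $j\in S$ and $l\in\mathcal N_j$, set the $j$th entry of $V^{(l)}$ to zero. This lowers $\|V^{(l)}\|$ by a nonnegative amount that is at least $|V_j^{(l)}|-\sum_{i\ne j}|V_i^{(l)}|$. Since $\tau_l\ge t_j$ and $\mathcal N_l\subseteq\mathcal B_j$,
\[
\|b_{S^c}\|_{G,\tau}\le\|b\|_{G,\tau}-\sum_{j\in S}t_j\big(|b_j|-\|b'_{\mathcal B_j\setminus\{j\}}\|_1\big).
\]
Also $\|b'\|_{G,\tau}\le\|b_{S^c}\|_{G,\tau}+\sum_{j\in S}t_j|b'_j|$ and $|b_j|\ge\theta v_j-|b'_j|$. The difference in the lemma is therefore at least $\theta\|t_S\|-2\sum_{j\in S}t_j\|b'_{\mathcal B_j}\|_1$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
\emph{Construction.} Let $t_*$ be a median of the $t_j$. A ball of radius $4$ in $G$ has at most $d^4$ vertices, and $kd^4\le p/2$. We can therefore choose greedily a set $S$ of $k$ vertices with $t_j\ge t_*$ and disjoint $\mathcal B_j$. Then $\|t_S\|\ge\sqrt k\,t_*$. With $v$ as in Lemma \ref{lem:norm}, put
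\[
\xi=v^\top x,\qquad \beta_0=rv,\qquad r=c_1\min\Big\{1,\sqrt{\frac{k\log p}{n\alpha^5}}\Big\},
\]
where $c_1\le1$ is a small constant depending on $K$. Use \eqref{eq:scheme} with $h_0=1$ and $\pi=\pi_\xi$. This law is in $\mathcal P_\alpha$.

Define
\[
\varphi(b)=\frac{b^\top\Sigma v}{v^\top\Sigma v},\qquad \mathcal H=\ker\varphi,\qquad x^\perp=x-\frac{\xi\,\Sigma v}{v^\top\Sigma v}.
\]
Then $\varphi(v)=1$ and $|\varphi(b)|\le K\|b\|$. The vector $x^\perp$ is independent of $(\xi,y,\delta)$, and $b^\top x=b^\top x^\perp$ for $b\in\mathcal H$.

Only the subjects with $y>0$ enter $\ell$. Their number $m'$ has mean at most $5n\alpha$, so $m'\le100n\alpha$ with probability at least $0.95$. Let $X$ be their covariate matrix. Write $\ell(b)=\mathcal L(Xb)$, where $\mathcal L$ is smooth, concave and nonpositive.

\emph{A restricted fit.} Let $b^\circ_\lambda$ be the minimum-norm minimizer over $\mathcal H$ of $F_\lambda(b)=-\mathcal L(Xb)+n\lambda\|b\|_{G,\tau}$. Put $M_\lambda=\nabla\mathcal L(Xb^\circ_\lambda)$. The vector $M_\lambda$ is a function of $\mathcal O=(x_i^\perp,y_i,\delta_i)_{i\le n}$. The optimality conditions are
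\begin{equation}\label{eq:kkt}
M_\lambda^\top Xb'\le n\lambda\|b'\|_{G,\tau}\quad\text{for all }b'\in\mathcal H,\qquad\text{with equality at }b^\circ_\lambda .
\end{equation}
Consider any $b$ with $\|b-\beta_0\|\le r/(20Kd)$. Write $b=b'+\theta v$ with $\theta=\varphi(b)$ and $b'\in\mathcal H$. Then $\theta\ge0.95r$ and $\|b'\|\le r/(10d)$. Concavity, \eqref{eq:kkt} and Lemma \ref{lem:norm} give
\begin{equation}\label{eq:gap}
\begin{aligned}
F_\lambda(b)-F_\lambda(b^\circ_\lambda)
&\ge n\lambda\big(\|b\|_{G,\tau}-\|b'\|_{G,\tau}\big)-\theta M_\lambda^\top Xv\\
&\ge\theta\big(\tfrac12n\lambda t_*\sqrt k-M_\lambda^\top Xv\big).
\end{aligned}
\end{equation}
It remains to show that the right side is positive for every $\lambda\in\Lambda$.

\emph{Size of $M_\lambda$.} Form $N=\lfloor p/4\rfloor$ disjoint pairs of vertices with $t_j\le t_*$. Each pair supports a unit vector in $\mathcal H$, and its graph norm is at most $\sqrt2t_*$. Let $U$ have these orthonormal vectors as columns. Given the outcomes $(y_i,\delta_i)$, the rows of $XU$ are independent $N(0,\Sigma')$ vectors, where $\Sigma'=U^\top\Sigma U$ has spectrum in $[1/K,K]$.

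Put $q=\lceil100n\alpha\rceil$, so that $N/q\ge p^{0.05}$. Let $\|z\|_{(q)}$ be the Euclidean norm of the $q$ entries of $z$ that are largest in absolute value. Sudakov's inequality on $q$ disjoint blocks of coordinates gives $\E\|z\|_{(q)}\ge c\sqrt{q\log p}$ for $z\sim N(0,\Sigma')$. Apply (F3) to the norm $\|(\Sigma')^{1/2}\,\cdot\,\|_{(q)}\le\sqrt K\|\cdot\|$. The minimum in (F3) is a $\sqrt K$-Lipschitz function of the Gaussian matrix. So, when $m'\le q$, with conditional probability at least $0.95$,
\[
\|(XU)^\top w\|_\infty\ge q^{-1/2}\|(XU)^\top w\|_{(q)}\ge c\sqrt{\log p}\,\|w\|\qquad\text{for all }w\in\R^{m'}.
\]
Together with \eqref{eq:kkt}, this gives $\|M_\lambda\|\le Cn\lambda t_*/\sqrt{\log p}$ for all $\lambda>0$.

\emph{Correlation with the censoring score.} Given $\mathcal O$, the entries $\xi_i$ of $Xv$ are independent and lie in $[-a,a]$. By \eqref{eq:scheme}, each has a density proportional to a symmetric density times one of $e^{r\xi}$, $3-e^{r\xi}$ or $1$. Hence $|\E[\xi_i\mid\mathcal O]|\le Cra^2$. By Hoeffding's inequality and a union bound over $\Lambda$, with probability at least $0.95$,
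\[
M_\lambda^\top Xv\le C\|M_\lambda\|\big(ra^2\sqrt{m'}+a\sqrt{k\log p}\big)\qquad\text{for all }\lambda\in\Lambda .
\]
The three events hold together with probability at least $0.85$. On their intersection,
\[
M_\lambda^\top Xv\le Cn\lambda t_*\sqrt k\,\Big(r\sqrt{\frac{n\alpha^5}{k\log p}}+\alpha\Big)\le C(c_1+\alpha_0)\,n\lambda t_*\sqrt k .
\]
For small $c_1$ and $\alpha_0$, the right side of \eqref{eq:gap} is positive. So for no $\lambda\in\Lambda$ does a minimizer of \eqref{eq:reg} lie within $r/(20Kd)$ of $\beta_0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bellec} Bellec PC (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230

\bibitem{bradic} Bradic J, Fan J, Jiang J (2011) Regularization for Cox's proportional hazards model with NP-dimensionality. Annals of Statistics 39:3092--3120

\bibitem{caiguo} Cai TT, Guo Z (2017) Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. Annals of Statistics 45:615--646

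\bibitem{cox} Cox DR (1972) Regression models and life-tables. Journal of the Royal Statistical Society B 34:187--202

\bibitem{dgtz} Daskalakis C, Gouleakis T, Tzamos C, Zampetakis M (2018) Efficient statistics, in high dimensions, from truncated samples. In: Foundations of Computer Science

\bibitem{drz} Daskalakis C, Rohatgi D, Zampetakis M (2020) Truncated linear regression in high dimensions. arXiv:2007.14539

\bibitem{gebelein} Gebelein H (1941) Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. Zeitschrift f\"ur Angewandte Mathematik und Mechanik 21:364--379

\bibitem{gordon} Gordon Y (1985) Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics 50:265--289

\bibitem{hoeffding} Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13--30

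\bibitem{huang} Huang J, Sun T, Ying Z, Yu Y, Zhang CH (2013) Oracle inequalities for the lasso in the Cox model. Annals of Statistics 41:1142--1165

\bibitem{jm} Javanmard A, Montanari A (2014) Confidence intervals and hypothesis testing for high-dimensional regression. Journal of Machine Learning Research 15:2869--2909

\bibitem{kkmr23} Kelner J, Koehler F, Meka R, Rohatgi D (2023) Feature adaptation for sparse linear regression. In: Advances in Neural Information Processing Systems

\bibitem{kkmr24} Kelner J, Koehler F, Meka R, Rohatgi D (2024) Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409

\bibitem{lrs} Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. In: Conference on Learning Theory

\bibitem{massart} Massart P (2007) Concentration Inequalities and Model Selection. Springer

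\bibitem{ojv} Obozinski G, Jacob L, Vert JP (2011) Group lasso with overlaps: The latent group lasso approach. arXiv:1110.0413

\bibitem{pathak} Pathak R, Ma C (2024) On the design-dependent suboptimality of the Lasso. arXiv preprint

\bibitem{prentice} Prentice RL (1986) On the design of synthetic case-control studies. Biometrics 42:301--310

\bibitem{ren} Ren Z, Sun T, Zhang CH, Zhou HH (2015) Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Annals of Statistics 43:991--1026

\bibitem{sun} Sun H, Lin W, Feng R, Li H (2014) Network-regularized high-dimensional Cox regression for analysis of genomic data. Statistica Sinica 24:1433--1459

\bibitem{thomas} Thomas DC (1977) Addendum to ``Methods of cohort analysis: Appraisal by application to asbestos mining''. Journal of the Royal Statistical Society A 140:483--485

\bibitem{tsybakov} Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer

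\bibitem{vershynin} Vershynin R (2018) High-Dimensional Probability. Cambridge University Press

\bibitem{xie} Xie L, He X, Keskinocak P, Xie Y (2021) Survival analysis with graph-based regularization for predictors. arXiv:2108.12827

\bibitem{yatracos} Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13:768--774

\bibitem{yuliu} Yu G, Liu Y (2016) Sparse regression incorporating graphical structure among predictors. Journal of the American Statistical Association 111:707--720

\bibitem{zwj} Zhang Y, Wainwright MJ, Jordan MI (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electronic Journal of Statistics 11:752--799

\end{thebibliography}
\end{document}
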